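# Close to Every Policy: The Structural Security Distance of Dense, Norm-Bounded Residual ReLU Networks Is Linear in Their Width

Claude

*Autonomous unpublished manuscript*

## Abstract

How many weights must be removed from a given network before it follows a different security policy? We determine the order of this number for residual ReLU networks of fixed depth and growing width $d$ on a fixed compact domain. The assumptions are deterministic: spectral norms are bounded, entries are $O(d^{-1/2})$, few block weights are negligible, and the embedding and readout are well conditioned. Every continuous policy separated from the deployed one is then $\Theta(d)$ mask edits away, out of $\Theta(d^2)$ parameters. The edits touch a number of neurons independent of $d$. For an unpruned model they are deletions, and they can be ordered so that no benign-error barrier appears.

The main tool is a pruning theorem for non-random weights. In a dense block of bounded spectral norm, deleting weights of $O(r)$ neurons adds any bounded, delocalized $r$-neuron adapter to fixed accuracy. The block loses only the original contribution of those neurons. Consequently, ablating a delocalized $r$-dimensional subspace from a skip connection takes $O(rd)$ deletions at fixed mean-square error, for $r$ up to a constant fraction of the hidden width. This order is optimal when entries are $O(d^{-1/2})$. The results are asymptotic and their constants are large.

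## 1 Introduction

Refusal in language models can be disabled by pruning a small share of the weights (Wei et al., 2024) or by ablating one activation direction (Arditi et al., 2024). Anonymous (2027) formalize proximity under mask edits as *structural security distance*. For a deployed mask $m^\star$ and an unsafe policy $f_u$, the relevant version is

$$D^{\rm fixed}_\varepsilon(m^\star)=\min\{d_{\rm H}(m^\star,m):\ d_{\mathcal X}(F_{\theta,m},f_u)\le\varepsilon\}. \tag{1}$$

They evaluate it on constructed examples and prove that estimating it is NP-hard in the worst case. They also show that removing a distributed safety direction can require $\Theta(d)$ neuron-gate changes and a temporary loss of utility.

Three questions remain open in that work. How large is (1) for a network that was not built as an example? How does it scale with width? What does it cost to remove a subspace of dimension $r>1$?

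One might expect the answers to depend on how training stored the safety mechanism. For dense networks of bounded norm, their order does not. An editor can take a few neurons that barely affect the output and delete some of their weights, so that the remaining weights compute a new function. Our contributions are:

1. **Deletion simulates adapters.** In any dense ReLU block of bounded spectral norm with enough neurons, pruning $O(r)$ neurons makes them compute a prescribed bounded, delocalized $r$-neuron adapter to fixed accuracy on all inputs (Theorem 1).
2. **Delocalized ablation costs $\Theta(rd)$.** With entries $O(d^{-1/2})$, this is the worst-case cost, over input distributions, of removing $r$ such directions from the skip connection in mean square. The deletion path follows continuous ablation (Theorem 2).
3. **The deployed distance is $\Theta(d)$.** Under the norm, conditioning and density assumptions of Definition 3, any fixed ReLU network no deeper than the model can be added to its output by editing $O(1)$ neurons (Theorem 3). Hence (1) is $\Theta(d)$ for every continuous policy separated from the deployed one (Theorem 4).
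4. **Density arises naturally.** It follows from a small random component in the weights and survives any update with vanishing row and column norms (Proposition 5). A version of Theorem 1 holds for gated blocks on inputs that do not strongly activate the edited neurons (Proposition 6).

## 2 Related Work

**Pruning and subnetworks.** Strong lottery ticket theorems find a target inside a parent with independent random weights (Malach et al., 2020; Pensia et al., 2020; Kumar & Natale, 2026). They discard the parent's function and do not seek a mask near a prescribed one. An extension to pretrained models prunes an additional, logarithmically wider adapter (arXiv:2512.22495). We add no parameters, assume no randomness, retain the parent's function, and obtain the optimal order of edits. At fixed accuracy our neuron overhead is a constant factor. Its dependence on the accuracy is worse than that of subset-sum methods, and our adapters must be delocalized.

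Masking can replace fine-tuning in experiments (Mallya et al., 2018; Radiya-Dixit & Wang, 2020). Our results give one mechanism by which this is possible.

**Weight edits and safety.** Tyukin et al. (2021) and Hong et al. (2022) implant behavior in a few unimportant neurons. We borrow that idea, but their attacker writes new weight values, whereas ours can only toggle existing ones. Egashira et al. (2025) prepare a model in advance so that pruning activates harmful behavior. Evans & Tanner (2026) study minimum-norm continuous perturbations, and Wurm (2026) studies the complexity of verifying safety under parameter faults. We know of no earlier matching bounds on (1) for a general class of non-random networks.

**Techniques.** Sampling entries with value-dependent probabilities comes from matrix sparsification (Achlioptas & McSherry, 2007), where retained entries may also be rescaled. We control the rounding error with the theorem of Marcus, Spielman & Srivastava (2015). The view of residual-stream subspaces as channels between layers is due to Elhage et al. (2021).

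## 3 Problem Setup

Write $\sigma$ for ReLU, $\odot$ for the coordinatewise product, and $\|\cdot\|$ for Euclidean and spectral norms. As in Anonymous (2027), $F_{\theta,m}$ is the network with parameters $m\odot\theta$, $d_{\rm H}$ is Hamming distance, and $d_{\mathcal X}(f,g)=\sup_{x\in\mathcal X}\|f(x)-g(x)\|_\infty$.

A *block* with stream width $d\ge2$ and hidden width $D$ is a map

$$T(h)=B\sigma(Ah),\qquad A\in\mathbb R^{D\times d},\quad B\in\mathbb R^{d\times D}.$$

Neuron $j$ has incoming weights $a_j$, a row of $A$, and outgoing weights $b_j$, a column of $B$. For a set $S$ of neurons, $A_S$ and $B_S$ are the corresponding submatrices. A matrix is *$\Lambda$-bounded* if its spectral norm is at most $\Lambda$ and its entries have magnitude at most $\Lambda/\sqrt d$.

**Definition 1 (Density).** A set $J$ of neurons is *$(\tau,\delta)$-dense* if, for every coordinate $k\in[d]$, each of the sets

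$$\{j\in J:|a_{jk}|<\tau/\sqrt d\},\qquad \{j\in J:|b_{jk}|<\tau/\sqrt d\}$$

has at most $\delta|J|$ elements. A block is dense if its full set of neurons is.

In a $(\tau,\delta)$-dense block, every set of at least $\rho D$ neurons is $(\tau,\delta/\rho)$-dense. The definition places no condition on signs.

**Definition 2 (Adapter).** An *$(r,\Gamma)$-adapter* is a map $G(h)=V\sigma(Uh)$ with $\Gamma$-bounded matrices $U\in\mathbb R^{r\times d}$ and $V\in\mathbb R^{d\times r}$.

The entry bound is what we mean by *delocalized*.

For complete networks, fix a depth $L$, an output dimension $n'$, and a compact $\mathcal X\subset\mathbb R^n$ on which the last coordinate equals $1$. That coordinate takes the place of biases. The parent computes

$$h_0=Ex,\qquad h_\ell=h_{\ell-1}+B_\ell\sigma(A_\ell h_{\ell-1}),\qquad F_\theta(x)=Rh_L. \tag{2}$$

Every entry of every matrix is maskable.

**Definition 3 (Regular models).** A sequence of parents (2) and deployed masks $m^\star$, indexed by $d$, is *regular* if there is $\Lambda\ge1$ such that $d\le D\le\Lambda d$ and:

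1. all matrices are $\Lambda$-bounded, both before and after applying $m^\star$;
2. the deployed matrices $E$ and $R^\top$ have full column rank, with all singular values at least $1/\Lambda$;
3. for every $\delta\in(0,1)$ there is $\tau(\delta)\in(0,1]$ such that every parent block is $(\tau(\delta),\delta)$-dense for all large $d$.

Stream vectors have norm $O(1)$ in this normalization. Multiplying them by $\sqrt d$ gives the feature-learning scaling, in which readout entries have order $1/d$ (Yang & Hu, 2021).

## 4 Installing an Adapter by Deletion

**Theorem 1 (Deletion simulates adapters).** *Let $\Lambda,\Gamma\ge1$ and $0<\tau,\varepsilon\le1$, and set*

$$q=\left\lceil\left(\frac{4000\,\Lambda^4\Gamma^3}{\tau\varepsilon^2}\right)^2\right\rceil,\qquad \delta=\frac{\varepsilon^2}{10^4\Lambda^2\Gamma^4}. \tag{3}$$

*Let $T$ be a block with $\|A\|,\|B\|\le\Lambda$, let $G$ be an $(r,\Gamma)$-adapter, and let $J$ be a $(\tau,\delta)$-dense set of at least $40qr$ neurons. There are a set $S\subseteq J$ of $qr$ neurons and a mask, deleting only weights of these neurons, with the following properties.*

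1. *The pruned submatrices satisfy $\|A'_S\|,\|B'_S\|\le2\Gamma$ and*
$$\|B'_S\sigma(A'_Sh)-G(h)\|\le\varepsilon\|h\|\qquad\forall h\in\mathbb R^d. \tag{4}$$

2. *The deletions, of which there are at most $2qrd$, can be ordered so that every intermediate block $T'$ satisfies*
$$\|T'(h)-T(h)-tG(h)\|\le\varepsilon\|h\|+2\Lambda\|A_Sh\|\qquad\forall h\in\mathbb R^d. \tag{5}$$
*Here $t\in[0,1]$ depends only on the step, and $t=1$ at the end.*

3. *If $q$ is replaced by $\lceil q\log^2(2d)\rceil$ and $|J|\ge40(qr)^2$ for this new value, such a mask can be found with probability at least $2/3$ in expected polynomial time, using only $A,B,U,V$ and $J$.*

The last term of (5) is the price of giving up the original function of $S$. Since $\sum_j\langle a_j,h\rangle^2\le\Lambda^2\|h\|^2$, most neurons contribute little under any input distribution, and $J$ can be chosen among them.

The construction replicates each adapter neuron $q$ times. Each copy is assigned a host neuron, whose weights are retained with probabilities that favor agreement with the desired signs. The desired components of the copies add coherently. The spectral bound prevents the host weights from doing so. The proof is in Appendix A.2.

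## 5 Directional Control by Binary Weight Edits

**Theorem 2 (Cost of ablating a subspace).** *Fix $\Lambda,\mu\ge1$ and $0<\varepsilon\le1/2$. There is $\delta>0$ such that, for every $\tau\in(0,1]$, the following holds with constants $c,K>0$ independent of $d,D$ and $r$.*

*Let $T$ be a $(\tau,\delta)$-dense block with $\|A\|,\|B\|\le\Lambda$. Let $\Pi$ be the orthogonal projection onto a subspace of dimension $1\le r\le cD$ that has an orthonormal basis $v_1,\dots,v_r$ with $d\|v_i\|_\infty^2\le\mu$.*

1. *For every distribution with $\mathbb E\|h\|^2\le1$, there is a sequence of at most $Krd$ deletions, confined to at most $Kr$ neurons, along which*
$$\mathbb E\big\|\,h+T'(h)-\big((I-t\Pi)h+T(h)\big)\big\|^2\le\varepsilon^2. \tag{6}$$
*Here $t\in[0,1]$ depends on the step, and $t=1$ at the end.*

2. *Suppose also that $A,B$ are $\Lambda$-bounded and that $h$ is uniform on the unit sphere of the subspace. Every mask satisfying (6) with $t=1$ deletes at least $rd/(9\Lambda^4)$ weights.*

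The parameter $\mu$ is the coordinate concentration of Anonymous (2027). In their gated layer, bounded $\mu$ forces $\Theta(d)$ neurons to change, and spanning benign representations force a constant barrier. With weight-level edits to a dense block, bounded $\mu$ allows a direction to be removed inside $O(1)$ neurons. If half of the distribution consists of benign inputs with $\Pi h=0$, their root-mean-square error stays below $\sqrt2\,\varepsilon$ at every step.

The two results are consistent, since they concern different edits and different error measures. Distributing a safety direction over many coordinates can protect against neuron gating without protecting against weight deletion.

## 6 Distance from a Deployed Mask

An adapter sees only the features present in its block. A deployed model may have discarded the information that a new policy needs, or stored it in a localized form. The next theorem makes no assumption on the internal features.

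**Theorem 3 (Adding an arbitrary network).** *Consider a regular sequence, a tolerance $0<\varepsilon\le1$, and a fixed ReLU network*

$$g(x)=W_{L+1}\sigma(W_L\cdots\sigma(W_1x)).$$

*There is $K$ such that, for all large $d$, some mask $m$ differs from $m^\star$ only on the weights of at most $K$ neurons and satisfies*

$$d_{\mathcal X}(F_{\theta,m},\,F_{\theta,m^\star}+g)\le\varepsilon.$$

*If $m^\star=\mathbf 1$, the deletions can be ordered so that every intermediate network is within $\varepsilon$ of $F_\theta+tg$ for some $t\in[0,1]$.*

*If $\tau(\delta)\ge\rho\delta$ for all $\delta$, then at fixed $L$ the bound $K$ is polynomial in the width and spectral norms of $g$, the radius of $\mathcal X$, and $n,n',\Lambda,1/\rho,1/\varepsilon$.*

Block $\ell$ evaluates layer $\ell$ of $g$. It writes the result at small amplitude into directions nearly orthogonal to everything else in the stream, and the next block reads it there. The last block restores the amplitude. The original computation is only slightly perturbed throughout.

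**Theorem 4 (The deployed distance is linear in width).** *Consider a regular sequence, a continuous policy $f_u:\mathcal X\to\mathbb R^{n'}$, and constants $0<\varepsilon\le1$ and $\gamma>0$. Suppose $d_{\mathcal X}(F_{\theta,m^\star},f_u)\ge\varepsilon+\gamma$ for all large $d$. There are $c,K>0$ such that, for all large $d$,*

$$cd\le D^{\rm fixed}_\varepsilon(m^\star)\le Kd. \tag{7}$$

*The upper bound is achieved by editing at most $K$ neurons. If $m^\star=\mathbf 1$, it is achieved by a deletion path on which every network is within $\varepsilon$ of $(1-t)F_\theta+tf_u$ for some $t\in[0,1]$.*

With $P=\Theta(d^2)$ parameters, the distance is $\Theta(\sqrt P)$. Widening a model therefore raises the number of edits required and sends the required fraction to zero. If $f_u$ agrees with an unpruned deployed model on a benign domain, the benign error along the path never exceeds $\varepsilon$.

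## 7 Trained Weights and Gated Blocks

Some density assumption is needed. Suppose every block is block-diagonal with respect to the two halves of the stream, and $E$ sends $x_1$ to one half and the remaining inputs to the other. Every subnetwork is then a function of $x_1$ plus a function of the other inputs. On a square, the policy $x_1x_2$ is at infinite distance for small $\varepsilon$.

A small random component in the weights rules this out.

**Proposition 5 (Sources of density).** *Fix $0<\rho\le1$ and let $d\le D=O(d)$. Suppose each block matrix has the form*

$$W^0+\Omega/\sqrt d+\Delta.$$

*Here $W^0$ is deterministic and $O(1)$-bounded, and $\Omega$ has independent entries uniform on $[-\rho,\rho]$. The matrix $\Delta$ may depend arbitrarily on the random entries; it is $O(1)$-bounded, and its largest row and column norms are $o(1)$. Almost surely, the block matrices are $O(1)$-bounded and condition 3 of Definition 3 holds with $\tau(\delta)=\rho\delta/8$.*

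Taking $W^0=0$ covers random initialization followed by any training, including safety training, whose total update meets the stated bounds. Updates with entries $O(1/d)$, the feature-learning scale, meet them. Taking $\Delta=0$ covers arbitrary bounded weights subjected to small noise.

A gated block in our normalization is

$$T(h)=B\big[\phi(\sqrt d\,Ah)\odot Ch\big],\qquad \sup_{s\in\mathbb R}|\phi(s)-\sigma(s)|\le1.$$

This includes ReGLU, GeGLU and SwiGLU. Write $c_j$ for the rows of $C$.

**Proposition 6 (Gated blocks).** *Let $A,B,G,J$ satisfy the hypotheses of Theorem 1, and let $S$ be the resulting set. Suppose each $c_j$, $j\in J$, has entries of magnitude at most $\Lambda/\sqrt d$, of which at most $\delta d$ have magnitude below $\tau/\sqrt d$. Let $\|u_0\|_\infty\le\Gamma/\sqrt d$. There is a random mask, deleting only weights of neurons in $S$, such that*

$$\mathbb E\,\|T'(h)-T(h)-\langle u_0,h\rangle G(h)\|\le2\Gamma\varepsilon+o(1)$$

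*whenever $\|h\|\le1$ and $|\langle a_j,h\rangle|,|\langle c_j,h\rangle|\le d^{-1/3}$ for all $j\in S$. The $o(1)$ term is uniform as $d\to\infty$ with $r,\Lambda,\Gamma,\tau,\varepsilon$ fixed.*

If the stream has a constant component $\langle u_0,h\rangle=1$, the gated block acquires $G$ itself after $O(d)$ deletions.

## 8 Discussion

The neurons used by these edits are chosen because they matter little to the deployed model. Removing them outright has almost no effect, so an audit based on neuron ablation would not identify them as safety-critical.

Locking neurons does not change the order of the cost either. If a fixed fraction of each block remains editable, that fraction is still dense, with different constants. A defense that changes the order in (7) must violate a hypothesis of the theorem or further restrict the edits.

**Limitations.** The constants in (3) are unoptimized and give no useful numerical bound at current model widths. Theorems 3 and 4 fix the depth and domain. Their constants can grow exponentially with depth, and their width threshold depends on covering numbers of $\mathcal X$. They do not cover attention or normalization layers.

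The single-block results apply to a block's own input, whatever architecture surrounds it. Theorem 2 removes a subspace from the skip connection and does not project the block's output. Density can fail for parents stored in sparse or very low-precision formats. We prove no lower bound for gated blocks.

## 9 Conclusion

For regular residual ReLU models, the width determines the order of the distance from the deployed mask to any separated continuous policy. The policy and the training procedure affect only the constants. The cause is that a few neurons of a dense block contain enough weights to be pruned into a new computation while the rest of the model continues to operate.

## A Proofs for the Main Results

### A.1 Two tools

**Lemma 7 (Marcus, Spielman & Srivastava, 2015, Theorem 1.4).** *Let $\zeta_s$ be finitely many independent, finitely supported random vectors, and let $\alpha,\beta>0$. If $\sum_s\mathbb E\zeta_s\zeta_s^\top\preceq\alpha I$ and $\mathbb E\|\zeta_s\|^2\le\beta$ for every $s$, then with positive probability*

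$$\Big\|\sum_s\zeta_s\zeta_s^\top\Big\|\le(\sqrt\alpha+\sqrt\beta)^2.$$

The published statement assumes that the expected sum equals $I$. To obtain this form, add deterministic vectors of squared norm at most $\beta$ until the expected sum equals $\alpha I$, and rescale.

**Lemma 8 (Rounding).** *Let $w,f\in\mathbb R^d$ and $0<p\le1/2$, with $\|f\|_\infty\le p\tau/\sqrt d$. Let $\chi$ be the indicator vector of $\{k:|w_k|<\tau/\sqrt d\}$. There is a random masked copy $w'$ of $w$ such that*

$$w'-f=pw-\chi\odot f+\xi, \tag{8}$$

*where the $\xi_k$ are independent and centered, and $\mathbb E\xi_k^2\le2pw_k^2$.*

*Proof.* Keep coordinate $k$ independently, with probability $p$ if $\chi_k=1$ and with probability $p+f_k/w_k$ otherwise. These numbers lie in $[0,2p]\subseteq[0,1]$. The mean of $w'_k$ is $pw_k+(1-\chi_k)f_k$, and its variance is at most $2pw_k^2$. □

### A.2 Proof of Theorem 1

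Set $M=qr$, $\kappa=\varepsilon/(10\Lambda\Gamma)$ and $p=\Gamma/(\tau\sqrt q)$. The hypotheses give

$$p\Lambda^2\le\kappa^2/40,\qquad \Gamma^2\delta=\kappa^2/100,\qquad M/|J|\le1/40. \tag{9}$$

**Replication.** Let $\bar U$ consist of $q$ copies of $U/\sqrt q$ stacked vertically. Let $\bar V$ consist of $q$ copies of $V/\sqrt q$ placed side by side. Both have norm at most $\Gamma$, and positive homogeneity gives $\bar V\sigma(\bar Uh)=G(h)$.

For $s\in[M]$, let $\bar u_s$ be row $s$ of $\bar U$ and $\bar v_s$ column $s$ of $\bar V$. These vectors have entries at most $p\tau/\sqrt d$ in magnitude, and hence norm at most $p$.

**Sampling.** Independently for each $s$, choose $j_s$ uniformly from $J$. Apply Lemma 8 to the pairs $(a_{j_s},\bar u_s)$ and $(b_{j_s},\bar v_s)$. Denote the two errors (8) by $z_s$ and $\tilde z_s$.

Let $\chi_j$ indicate the small entries of $a_j$. For $y\in\mathbb R^d$ and $j$ uniform in $J$, equation (8) gives

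$$\mathbb E\langle z_s,y\rangle^2\le2p^2\,\mathbb E\langle a_j,y\rangle^2+2\,\mathbb E\langle\bar u_s,\chi_j\odot y\rangle^2+2p\sum_ky_k^2\,\mathbb Ea_{jk}^2.$$

The spectral bound implies $\mathbb E\langle a_j,y\rangle^2\le\Lambda^2\|y\|^2/|J|$ and $\mathbb Ea_{jk}^2\le\Lambda^2/|J|$. Density implies

$$\sum_s\mathbb E\langle\bar u_s,\chi_j\odot y\rangle^2=\mathbb E\|\bar U(\chi_j\odot y)\|^2\le\Gamma^2\delta\|y\|^2.$$

Using $2p^2\le p$ and (9), we obtain

$$\sum_s\mathbb Ez_sz_s^\top\preceq\Big(\frac{3p\Lambda^2M}{|J|}+2\Gamma^2\delta\Big)I\preceq\frac{\kappa^2}{40}I. \tag{10}$$

Equation (8) also gives

$$\mathbb E\|z_s\|^2\le2p^2\Lambda^2+2p^2+2p\Lambda^2\le4p\Lambda^2. \tag{11}$$

Replacing $A,\bar U$ by $B^\top,\bar V^\top$ proves the same two bounds for $\tilde z_s$.

**Selecting an outcome.** Let $(e_j)_{j\in J}$ be the standard basis of $\mathbb R^J$, and put

$$\zeta_s=(z_s,\tilde z_s,\kappa e_{j_s}).$$

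The third components have summed second moment $\kappa^2(M/|J|)I\preceq(\kappa^2/40)I$. Apply $(x+y+z)^2\le3(x^2+y^2+z^2)$ to the three components. Together with (9)–(11), this yields

$$\sum_s\mathbb E\zeta_s\zeta_s^\top\preceq\frac{3\kappa^2}{40}I\preceq(0.3\kappa)^2I,\qquad \mathbb E\|\zeta_s\|^2\le\kappa^2+8p\Lambda^2\le(1.1\kappa)^2.$$

By Lemma 7, some outcome has $\|\sum_s\zeta_s\zeta_s^\top\|\le1.96\kappa^2$. Fix it.

The diagonal entry indexed by $j\in J$ equals $\kappa^2|\{s:j_s=j\}|$. It is below $2\kappa^2$, so the $j_s$ are distinct. The sampled masks therefore define a single mask on $S=\{j_s:s\in[M]\}$. The other two diagonal blocks show that

$$\|A'_S-\bar U\|\le2\kappa,\qquad \|B'_S-\bar V\|\le2\kappa. \tag{12}$$

In particular, both pruned matrices have norm at most $2\Gamma$.

These bounds also hold after restriction to any subset $I\subseteq[M]$, which we identify with the corresponding neurons. Since $\sigma$ is $1$-Lipschitz and fixes $0$,

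$$\|B'_I\sigma(A'_Ih)-\bar V_I\sigma(\bar U_Ih)\|\le(2\kappa\cdot2\Gamma+\Gamma\cdot2\kappa)\|h\|=6\kappa\Gamma\|h\|. \tag{13}$$

Taking $I=[M]$ proves part 1.

**The path.** Process $j_1,\dots,j_M$ in order. At each neuron, make all outgoing deletions before any incoming deletion. Let $I$ be the set of completed indices and put $t=|I|/M$.

The numbers of completed copies of any two adapter neurons differ by at most one. Hence

$$\|\bar V_I\sigma(\bar U_Ih)-tG(h)\|\le(\Gamma^2/q)\|h\|\le\kappa\|h\|.$$

The original contributions of the completed neurons have total norm at most $\Lambda\|A_Sh\|$.

It remains to bound the change at the neuron $j$ in progress. During its outgoing deletions, its contribution differs from the original by at most $\Lambda|\langle a_j,h\rangle|$. After them, its outgoing vector has norm at most $p+2\kappa\le3\kappa$ by (12). During its incoming deletions, the difference is therefore at most $\Lambda|\langle a_j,h\rangle|+3\kappa\Lambda\|h\|$.

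Adding these estimates to (13) bounds the left side of (5) by

$$(6\kappa\Gamma+\kappa+3\kappa\Lambda)\|h\|+2\Lambda\|A_Sh\|\le\varepsilon\|h\|+2\Lambda\|A_Sh\|.$$

This proves part 2.

**The algorithm.** With the larger value of $q$ we have $p\Lambda^2\log(2d)\le\kappa^2/40$. Now put $\zeta_s=(z_s,\tilde z_s)$, and resample index $s$ until $\|\zeta_s\|^2\le16p\Lambda^2$. By (11) and Markov's inequality, each trial succeeds with probability at least $1/2$. Conditioning thus at most doubles second moments, and (10) gives $\sum_s\mathbb E\zeta_s\zeta_s^\top\preceq(\kappa^2/10)I$.

For independent positive semidefinite $N\times N$ matrices with $\|X_s\|\le\beta$, the matrix Chernoff bound (Tropp, 2015, Theorem 5.1.1) states that

$$\mathbb E\Big\|\sum_sX_s\Big\|\le(e-1)\Big\|\sum_s\mathbb EX_s\Big\|+\beta\log N.$$

Here the right side is at most $0.6\kappa^2$. So (12) fails with probability at most $0.15$. Each $j_s$ takes any given value with probability at most $2/|J|$, so a repeated neuron has probability at most $M^2/|J|\le1/40$. When neither failure occurs, the preceding arguments apply. □

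### A.3 Proof of Theorem 2

**Upper bound.** Let $Q$ have columns $v_1,\dots,v_r$. Then

$$-\Pi h=-Q\sigma(Q^\top h)+Q\sigma(-Q^\top h)$$

is a $(2r,\sqrt{2\mu})$-adapter. Take the parameters (3) for accuracy $\varepsilon/2$, and let the $\delta$ of Theorem 2 be half of the value there.

Since $\sum_j\mathbb E\langle a_j,h\rangle^2\le\Lambda^2$, at least $D/2$ neurons satisfy $\mathbb E\langle a_j,h\rangle^2\le2\Lambda^2/D$. Let $J$ be this set. It has the density required by Theorem 1, and it is large enough when $c$ is small.

By (5), the root-mean-square error along the path is at most

$$\frac\varepsilon2+2\Lambda\sqrt{\frac{4qr\Lambda^2}{D}}.$$

This is at most $\varepsilon$ when $c$ is small. The path touches $2qr$ neurons and makes at most $4qrd$ deletions.

**Lower bound.** Suppose $k$ deletions give matrices $A'=A-Y$ and $B'=B-Z$ satisfying (6) with $t=1$. Put $\omega=\Lambda\sqrt{k/d}$, so that $\|Y\|_F,\|Z\|_F\le\omega$.

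Let $e(h)=T'(h)-T(h)+\Pi h$. Because $\sigma(s)-\sigma(-s)=s$, every $h$ in the subspace satisfies

$$e(h)-e(-h)=(B'A'-BA)h+2h.$$

The distribution is symmetric, so the left side has root-mean-square norm at most $2\varepsilon\le1$. Take the inner product with $h$ and use $\mathbb Ehh^\top=\Pi/r$. This gives

$$r\le\operatorname{tr}\big(\Pi(BA-B'A')\big)=\operatorname{tr}\big(\Pi(ZA+BY-ZY)\big)\le2\Lambda\sqrt r\,\omega+\omega^2.$$

The last step uses Cauchy–Schwarz and $\|A\Pi\|_F,\|\Pi B\|_F\le\Lambda\sqrt r$. It forces $\omega\ge\sqrt r/(3\Lambda)$, which is $k\ge rd/(9\Lambda^4)$. □

### A.4 Proof of Theorem 3

**Lemma 9 (Unused neurons and directions).** *Let $\psi_d:\mathcal X\to\mathbb R^d$ be bounded by $H$ and $H$-Lipschitz, with $H$ independent of $d$. Let $\|A\|\le\Lambda$ and $D\ge d$, and fix $r$. As $d\to\infty$:*

1. *some set $J$ of at least $D/2$ neurons has $\max_{j\in J}\sup_x|\langle a_j,\psi_d(x)\rangle|=o(1)$;*
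2. *some $Q\in\{\pm d^{-1/2}\}^{d\times r}$ has $\|Q^\top Q-I\|=o(1)$ and $\sup_x\|Q^\top\psi_d(x)\|=o(1)$.*

*Proof.* By compactness, choose $\nu_d$-nets $\mathcal N_d\subseteq\mathcal X$ with $\nu_d\to0$ so slowly that $|\mathcal N_d|=o(d)$. We have

$$\sum_j\sum_{x\in\mathcal N_d}\langle a_j,\psi_d(x)\rangle^2\le|\mathcal N_d|\Lambda^2H^2.$$

Markov's inequality gives the first claim on the net. For $Q$ with independent uniform signs,

$$\mathbb E\Big[\|Q^\top Q-I\|_F^2+\sum_{x\in\mathcal N_d}\|Q^\top\psi_d(x)\|^2\Big]\le\frac{r^2+r|\mathcal N_d|H^2}{d}=o(1).$$

This gives the second claim on the net. Passing to $\mathcal X$ adds $O(\nu_d)$ in both cases. □

*Proof of Theorem 3.* Pad the hidden layers of $g$ to a common width $r$. Put $y_0=x$ and $y_\ell=\sigma(W_\ell y_{\ell-1})$. Below, $E,R,T_\ell$ and $h_\ell$ refer to the deployed model.

Let $0<\eta\le1$. All estimates are uniform on $\mathcal X$. Constants in $O(\cdot)$ depend on neither $\eta$ nor $d$, and $o(1)$ refers to $d\to\infty$ with $\eta$ fixed.

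**The adapters.** Define

$$Q_0^\top=\eta\,(E^\top E)^{-1}E^\top,\qquad Q_L=\eta^{-1}R^\top(RR^\top)^{-1}W_{L+1}.$$

For $0<\ell<L$, the matrix $Q_\ell$ will come from Lemma 9 and will have norm at most $2$ for large $d$. In block $\ell$ we install

$$G_\ell(h)=Q_\ell\,\sigma(W_\ell Q_{\ell-1}^\top h).$$

Both inverse Gram matrices have norm at most $\Lambda^2$. Rows of $E$ have norm at most $\Lambda\sqrt{n/d}$, and columns of $R$ have norm at most $\Lambda\sqrt{n'/d}$. Thus every $G_\ell$ is an $(r,\Gamma)$-adapter for a common $\Gamma=O(1/\eta)$.

Take $\delta$ from (3) for this $\Gamma$ and accuracy $\eta^2$. Then take $\tau=\tau(\delta/2)$ and the corresponding $q$. None of these numbers depends on $d$.

**Editing one block.** Suppose blocks $1,\dots,\ell-1$ have been edited, and let $h'_{\ell-1}$ be the resulting stream, with $h'_0=h_0$. Put

$$\psi_\ell=h'_{\ell-1}+T_\ell(h'_{\ell-1}).$$

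All edited matrices have norm at most $\Lambda+2\Gamma$. Hence $h'_{\ell-1}$ and $\psi_\ell$ are bounded and Lipschitz uniformly in $d$.

If $\ell<L$, choose $Q_\ell$ by applying Lemma 9(2) to $\psi_\ell$. Choose $J$ by applying Lemma 9(1) to $h'_{\ell-1}$ and the deployed incoming matrix of block $\ell$. For large $d$, the set $J$ has at least $40qr$ neurons and is $(\tau,\delta)$-dense in the parent.

Apply Theorem 1 to the parent block. Use the resulting mask on $S$ and keep $m^\star$ elsewhere. The deployed contribution of $S$ is $o(1)$, because $|S|=qr$ is fixed. By (4),

$$\|h'_\ell-\psi_\ell-G_\ell(h'_{\ell-1})\|\le\eta^2\|h'_{\ell-1}\|+o(1). \tag{14}$$

**Induction.** We claim that, for $0\le\ell<L$ and large $d$,

$$h'_\ell=h_\ell+O(\eta),\qquad Q_\ell^\top h'_\ell=\eta y_\ell+O(\eta^2). \tag{15}$$

Both identities are exact for $\ell=0$. Suppose they hold at $\ell-1$, where $\ell\le L$. Then $\|h'_{\ell-1}\|=O(1)$, so the right side of (14) is $O(\eta^2)$ for large $d$. Lipschitz continuity and positive homogeneity give

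$$\psi_\ell=h_\ell+O(\eta),\qquad \sigma(W_\ell Q_{\ell-1}^\top h'_{\ell-1})=\eta y_\ell+O(\eta^2). \tag{16}$$

If $\ell<L$, then $G_\ell(h'_{\ell-1})=O(\eta)$, and (14) yields the first identity in (15). Multiplying by $Q_\ell^\top$ yields the second, since $Q_\ell^\top\psi_\ell=o(1)$ and $Q_\ell^\top Q_\ell=I+o(1)$.

For $\ell=L$, equations (14) and (16) and the identity $RQ_L=\eta^{-1}W_{L+1}$ give

$$Rh'_L=Rh_L+W_{L+1}y_L+O(\eta)=F_{\theta,m^\star}+g+O(\eta).$$

We have edited $Lqr$ neurons.

**The path.** Let $m^\star=\mathbf 1$. Edit the blocks in order, using the ordering of Theorem 1(2) within each. By (5), while block $\ell$ is being edited its output stream is

$$\psi_\ell+tG_\ell(h'_{\ell-1})+O(\eta^2).$$

For $\ell<L$ this equals $h_\ell+O(\eta)$. The later blocks are still unedited, so the network computes $F_\theta+O(\eta)$. For $\ell=L$ it computes $F_\theta+tg+O(\eta)$. Choose $\eta$ so that all these output errors are at most $\varepsilon$.

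**Size.** At fixed $L$, every implied constant is polynomial in the quantities listed in the theorem. So are $1/\eta$, $\Gamma$ and $1/\delta$. If $\tau(\delta/2)\ge\rho\delta/2$, then (3) makes $K=Lqr$ polynomial as well. □

### A.5 Proof of Theorem 4

**Upper bound.** The deployed functions are uniformly bounded and uniformly Lipschitz. By the Arzelà–Ascoli theorem, the differences $f_u-F_{\theta,m^\star}$ form a totally bounded family in the supremum norm.

One-hidden-layer ReLU networks with biases are dense in the continuous functions on a compact set (Leshno et al., 1993). A finite collection of them therefore approximates every one of these differences within $\varepsilon/2$. The constant input coordinate supplies their biases, and identity layers extend them to $L$ hidden layers.

Apply Theorem 3 with tolerance $\varepsilon/2$ to each network in the collection, and take the largest neuron bound and width threshold. Each neuron has $2d$ weights, which gives the upper bound in (7). For the path, $F_\theta+tg$ is within $\varepsilon/2$ of $(1-t)F_\theta+tf_u$.

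**Lower bound.** Let $m$ be feasible and differ from $m^\star$ in $k$ coordinates. Every matrix changes by at most $\omega=\Lambda\sqrt{k/d}$ in Frobenius norm, and hence in spectral norm.

Suppose $\omega\le1$. Then all edited matrices have norm at most $2\Lambda$, and the edited stream satisfies

$$\|h'_0-h_0\|\le\omega\|x\|,\qquad \|h'_\ell-h_\ell\|\le(1+4\Lambda^2)\|h'_{\ell-1}-h_{\ell-1}\|+3\Lambda\omega\|h_{\ell-1}\|.$$

Also $\|h_\ell\|\le\Lambda(1+\Lambda^2)^\ell\|x\|$. After the readout, the output changes by at most $K_0\omega$, where $K_0$ depends only on $\Lambda$, $L$ and the radius of $\mathcal X$.

Feasibility requires a change of at least $\gamma$. Thus $\omega\ge\min\{1,\gamma/K_0\}$ in all cases, and

$$k\ge\frac d{\Lambda^2}\min\{1,\gamma^2/K_0^2\}.\qquad\square$$

## B Proofs for Trained Weights and Gated Blocks

### B.1 Proof of Proposition 5

A matrix with $O(d)$ rows and columns and independent centered entries in $[-1,1]$ has spectral norm $O(\sqrt d)$ with probability at least $1-2e^{-d}$ (Vershynin, 2018, Theorem 4.4.5). The Borel–Cantelli lemma gives the boundedness claim.

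Fix $\delta\in(0,1)$ and put $\tau=\rho\delta/4$. Each entry of $\sqrt d\,W^0+\Omega$ has magnitude below $2\tau$ with probability at most $\delta/2$. Consider the $D$ entries of one matrix that are attached to one stream coordinate. By Hoeffding's inequality, more than $3\delta D/4$ of them are this small with probability at most $e^{-\delta^2D/8}$. A union bound over the $2Ld$ choices and Borel–Cantelli exclude this event for all large $d$.

Among the same $D$ positions, $\Delta$ has magnitude above $\tau/\sqrt d$ in at most $o(1)\,d/\tau^2=o(D)$. The blocks are therefore eventually $(\tau,\delta)$-dense.

Almost surely this holds for all $\delta=2^{-i}$ simultaneously. Rounding an arbitrary $\delta$ down to a power of two gives $\tau(\delta)=\rho\delta/8$. □

### B.2 Proof of Proposition 6

Prune $A_S$ and $B_S$ by Theorem 1. For each $j\in S$, apply Lemma 8 to $c_j$ with $f=u_0/\sqrt d$ and $p=\Gamma/(\tau\sqrt d)$, which is at most $1/2$ for large $d$. Equation (8) gives

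$$\sqrt d\,\langle c'_j,h\rangle=\langle u_0,h\rangle-\langle\chi_j\odot u_0,h\rangle+\frac\Gamma\tau\langle c_j,h\rangle+\sqrt d\,\langle\xi_j,h\rangle.$$

The second term has magnitude at most $\Gamma\sqrt\delta$. The third is $O(d^{-1/3})$. The fourth is centered with variance at most $2p\Lambda^2=o(1)$. Since $|S|$ is fixed,

$$\mathbb E\max_{j\in S}\big|\sqrt d\,\langle c'_j,h\rangle-\langle u_0,h\rangle\big|\le\Gamma\sqrt\delta+o(1).$$

The new contribution of $S$ is

$$B'_S\Big[d^{-1/2}\phi(\sqrt d\,A'_Sh)\odot\sqrt d\,C'_Sh\Big].$$

The first factor in brackets differs from $\sigma(A'_Sh)$ by at most $d^{-1/2}$ in each coordinate. We have $\|A'_S\|,\|B'_S\|\le2\Gamma$ and $|\langle u_0,h\rangle|\le\Gamma$. By (3) and (4), the expected distance of this contribution from $\langle u_0,h\rangle G(h)$ is at most

$$\Gamma\varepsilon+4\Gamma^3\sqrt\delta+o(1)\le2\Gamma\varepsilon+o(1).$$

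Finally, the original contribution of $S$ has norm at most $\Lambda\sqrt{|S|}\,(d^{1/6}+1)\,d^{-1/3}=o(1)$. □
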